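\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Bahadur efficiency of rate distortion tests:\\ general sources and sharp limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate distortion test compares the empirical distribution with the null hypothesis after both have passed through the optimal kernel at slope $\beta_n$, where $\beta_n\to\infty$. On a compact metric space we allow any null hypothesis and any continuous distortion function that vanishes exactly on the diagonal. We prove that the test is Bahadur efficient against all absolutely continuous alternatives if $o(n)$ distortion balls of radius $1/\beta_n$ cover the space. For squared error on $\mathbb{R}^p$, with $\beta_n^{p/2}=o(n)$ and a null hypothesis that has a moment of some positive order, we find the lower limit of the efficiency exactly. It is $1$ if all moments are finite, and $a/(a+p)$ for a Student distribution with $a$ degrees of freedom. For uniformity of angular data, smoothed with von Mises parameter $\kappa_n\to\infty$, the test is efficient if and only if $\kappa_n=o(n^2)$. This corrects the range stated by Harremo\"es.
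\end{abstract}

\begin{IEEEkeywords}
Bahadur efficiency, covering number, heavy tails, homogeneous space, random mapping, rate distortion test.
\end{IEEEkeywords}

\section{Introduction}

Information divergence is the best error exponent that a test can have. On a finite alphabet it is attained against all alternatives at once by using the divergence of the empirical distribution as statistic \cite{Hoeffding}. For a continuous null hypothesis this statistic is infinite. Harremo\"es \cite{H09} proposed to repair it by passing both distributions through the Markov kernel that solves a rate distortion problem. For uniformity on the circle the kernel adds von Mises noise with a parameter $\kappa_n$. His main theorem states that this test is Bahadur efficient if $\kappa_n\to\infty$ and $\kappa_n=o(n^\eta)$ for some $\eta<3$. He indicated an extension to compact groups and conjectured that the efficiency is high in general. The obstacle he pointed to is that the optimal kernel is rarely known.

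We shall see that the kernel need not be known, because its optimality conditions contain enough information. Theorem \ref{main} gives efficiency for a general source and distortion function under a condition on quantizers of the source. On a compact space the condition follows from a bound on covering numbers that does not involve the null hypothesis.

Two further theorems show how far one can go. For squared error in $\mathbb{R}^p$ and slopes of order $o(n^{2/p})$, heavy tails reduce the efficiency, and Theorem \ref{tails} says by how much. For uniformity on a homogeneous space with regular volume growth and squared distance as distortion, Theorem \ref{sharp} shows that the covering condition is necessary. In particular the theorem of \cite{H09} is true for $\eta\le2$ and false for $2<\eta<3$.

\section{Likelihood ratio tests and smoothing}

Let $\omega=(X_1,X_2,\dots)$ be an iid sample from $P$, and let the null hypothesis be $P=Q$. For a statistic $T_n$ the attained level $L_n$ is $Q^n(T_n\ge t)$ evaluated at the observed value $t$. Put
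\[
b_n=-\tfrac1n\log L_n .
\]
The bound of Bahadur and Raghavachari \cite{Bahadur,Ragh} states that for every sequence of statistics
\begin{equation}\label{BR}
\limsup b_n\le D(P\Vert Q)\quad\text{almost surely.}
\end{equation}
A test is \emph{Bahadur efficient} against $P$ if $b_n\to D(P\Vert Q)$ almost surely.

On a continuous alphabet, optimal exponents can be obtained from finer and finer partitions \cite{Tusnady,Barron}. The likelihood ratio is compared with other statistics for a growing number of bins in \cite{QR,BDGV,HV08,HV10}. Another approach uses neighborhoods of the empirical distribution \cite{ZG,YC}. Large deviations of convolution kernel estimators in $L^1$ are studied in \cite{Louani}, and the rate distortion test of normality is developed in \cite{H19}. A general rate distortion kernel is neither a partition nor a convolution, so we need an argument that uses neither structure.

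Two standard inequalities will be used repeatedly. With $H_2$ the binary entropy function,
\begin{equation}\label{mix}
0\le(1-\delta)D(P_1\Vert\nu)+\delta D(P_2\Vert\nu)-D\big((1-\delta)P_1+\delta P_2\Vert\nu\big)\le H_2(\delta)
\end{equation}
when the divergences are finite. For any event $A$, data processing gives
\begin{equation}\label{dp}
D(P_1\Vert P_2)\ge P_1(A)\log\frac1{P_2(A)}-\log2 .
\end{equation}

\section{The optimal kernel}

Let $(\Omega,\rho)$ be a complete separable metric space with closed balls $B(x,r)$. A \emph{distortion function} will mean a continuous function $d\ge0$ on $\Omega\times\Omega$ such that $d(x,x)=0$ and $\inf\{d(x,y):\rho(x,y)\ge\varepsilon\}>0$ for all $\varepsilon>0$. On a compact space this says that $d$ is continuous and vanishes exactly on the diagonal.

Let $X\sim Q$. A Markov kernel $\Psi_\beta$ from $X$ to $Y$ is \emph{optimal at slope} $\beta>0$ if it minimizes $I(X;Y)+\beta Ed(X,Y)$ and the minimum is finite. By tightness and lower semicontinuity such a kernel exists if $\Omega$ is compact. For squared error on $\mathbb{R}^p$ it exists as soon as the infimum is finite. In general we assume that one is given.

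Put $\nu=\Psi_\beta(Q)$. The classical optimality conditions \cite{Csiszar} say that $\Psi_\beta(\delta_x)$ has $\nu$-density
\begin{equation}\label{form}
k(x,y)=\frac{e^{-\beta d(x,y)}}{Z(x)},\qquad Z(x)=\int e^{-\beta d(x,y)}\,d\nu(y),
\end{equation}
for $Q$-almost all $x$, and that
\begin{equation}\label{KT}
\int k(x,y)\,dQ(x)\le1\quad\text{for \emph{every} }y\in\Omega .
\end{equation}
We recall the reason. The mutual information is the minimum over $\nu$ of $\int D(\Psi(\delta_x)\Vert\nu)\,dQ$. Minimizing first over the kernel gives (\ref{form}) and shows that $\nu$ maximizes $\int\log Z\,dQ$. Replacing $\nu$ by $(1-\varepsilon)\nu+\varepsilon\delta_y$ therefore gives $\int\log(1+\varepsilon(k(x,y)-1))\,dQ(x)\le0$. Divide by $\varepsilon$ and use monotone convergence to get (\ref{KT}).

We use (\ref{form}) to define the kernel at all $x$. For a sequence of slopes $\beta_n$ we write $\Psi_n=\Psi_{\beta_n}$, and we suppress $n$ in $k$, $Z$ and $\nu$. The statistic of the rate distortion test is
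\[
T_n=D\big(\Psi_n(Emp_n(\omega))\Vert\Psi_n(Q)\big)=\int\hat f\log\hat f\,d\nu,\qquad
\hat f(y)=\frac1n\sum_{j=1}^nk(X_j,y).
\]

\begin{example}[Normality]
Let $Q$ be the standard Gaussian distribution and $d$ the squared error. For $\beta>1/2$ put $\alpha^2=1-1/(2\beta)$. After a scaling of the output, which does not change $T_n$, the kernel sends $x$ to the Gaussian distribution with mean $\alpha x$ and variance $1-\alpha^2$.
\end{example}

\begin{example}[Angular data]
Let $Q$ be uniform on the circle and $d(\theta_1,\theta_2)=2-2\cos(\theta_1-\theta_2)$, the squared length of the chord. The kernel adds von Mises noise with parameter $\kappa=2\beta$.
\end{example}

When no formula is available we compare the kernel with a quantizer. Call a countable Borel partition $\{A_j\}$ of $\Omega$ \emph{$\beta$-fine} if there are points $y_j$ with $d(x,y_j)\le1/\beta$ for all $x\in A_j$. For $0\le s<1$ define
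\[
S_s(\beta)=\inf\sum_{j:\,Q(A_j)>0}Q(A_j)^s ,
\]
where the infimum is over $\beta$-fine partitions.

\begin{lemma}\label{quant}
For $0<\lambda\le1$ we have $\int Z^{-\lambda}\,dQ\le e^\lambda S_{1-\lambda}(\beta)$.
\end{lemma}

\begin{IEEEproof}
Inequality (\ref{KT}) at $y=y_j$ gives $\int_{A_j}Z^{-1}dQ\le e$. By H\"older's inequality $\int_{A_j}Z^{-\lambda}dQ\le e^\lambda Q(A_j)^{1-\lambda}$. Now sum over $j$.
\end{IEEEproof}

\section{Exponential moments}

If the sample is viewed as a random codebook, then $T_n$ is the divergence studied in channel resolvability. Its mean is bounded in \cite{Hayashi,HK}, and bounds that hold with high probability are given in \cite{Cuff}. Bahadur efficiency requires the exact constant in the exponent, so we need $Ee^{\lambda nT_n}$ for all $\lambda<1$.

On an alphabet with $l$ letters and without smoothing, Agrawal \cite{Agrawal} proved the bound $(1-\lambda)^{-(l-1)}$, and Guo and Richardson \cite{GR} refined it. We borrow their use of $x^\lambda\le1-\lambda+\lambda x$. A connection between multinomial likelihood sums and random mappings is also known in the finite case \cite{KP,Szp}. In the next theorem the alphabet size is replaced by a truncated moment of the kernel.

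\begin{theorem}\label{mgf}
Let $\Psi$ be any Markov kernel that has a density $k(x,y)$ with respect to $\nu=\Psi(Q)$, and let $T_n=D(\Psi(Emp_n(\omega))\Vert\nu)$. For $0<\lambda<1$ put
\[
\tilde k=\min\{k,\ \lambda^{-1}n^{1-\lambda}k^\lambda\},\qquad M=\iint k\tilde k\,dQ\,d\nu .
\]
Then $E_Qe^{\lambda nT_n}\le(1-\lambda)^{-M}$. If $\Psi$ is optimal at slope $\beta$, then
\begin{equation}\label{mgf2}
\log E_Qe^{\lambda nT_n}\le\frac{e^\lambda}{\lambda}\log\Big(\frac1{1-\lambda}\Big)\,n^{1-\lambda}S_{1-\lambda}(\beta).
\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume $M<\infty$. For numbers $u_j\ge0$,
\[
\Big(\sum_ju_j\Big)^\lambda\le1-\lambda+\sum_j\min\{\lambda u_j,u_j^\lambda\}.
\]
To see this, split off the terms with $u_j^\lambda<\lambda u_j$ by subadditivity of $x^\lambda$, and apply $x^\lambda\le1-\lambda+\lambda x$ to the sum of the others. With $u_j=k(X_j,y)/n$ we get
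\[
\hat f(y)^\lambda\le1-\lambda+\frac\lambda n\sum_j\tilde k(X_j,y).
\]
Put $V(x,x')=\int k(x,y)\tilde k(x',y)\,d\nu(y)$. Since $nT_n=\sum_i\int k(X_i,y)\log\hat f(y)\,d\nu(y)$, Jensen's inequality gives
\begin{equation}\label{prod}
e^{\lambda nT_n}\le\prod_{i=1}^n\int k(X_i,y)\hat f(y)^\lambda\,d\nu(y)
\le\prod_{i=1}^n\Big(1-\lambda+\frac\lambda n\sum_{j=1}^nV(X_i,X_j)\Big).
\end{equation}

Form a random directed graph on $\{1,\dots,n\}$ as follows. Independently for each $i$, there is no edge out of $i$ with probability $1-\lambda$. Otherwise there is one edge $i\to j$ with $j$ uniformly distributed, and loops are allowed. The right side of (\ref{prod}) is the mean over this graph of $\prod_{i\to j}V(X_i,X_j)$.

Fix the graph and integrate with respect to $Q^n$. If no edge enters $i$, then $X_i$ occurs in at most one factor, and
\[
\int V(x,x')\,dQ(x)=\int\tilde k(x',y)\,d\nu(y)\le1 .
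\]
Thus deleting $i$ does not decrease the integral. We repeat this until only the cycles of the graph remain.

A loop contributes $\int V(x,x)\,dQ=M$. For longer cycles let $K$ and $\tilde K$ be the operators from $L^2(\nu)$ to $L^2(Q)$ with kernels $k$ and $\tilde k$. They are contractions, because their integrals in each variable are at most $1$. Hence $V=K\tilde K^*$ is a contraction, and its Hilbert--Schmidt norm satisfies
\[
\Vert V\Vert_{HS}^2\le\iint\tilde k^2\,dQ\,d\nu\le M .
\]
A cycle of length $l\ge2$ contributes $\operatorname{tr}V^l\le\Vert V\Vert_{HS}\Vert V^{l-1}\Vert_{HS}\le M$. If $\Gamma$ is the number of cycles, we have shown that
\[
E_Qe^{\lambda nT_n}\le EM^\Gamma\le E(1+M)^\Gamma .
\]

Now $(1+M)^\Gamma$ is a sum over all sets of cycles, where a set of $r$ cycles has weight $M^r$. A set of cycles is a permutation of some $m$ vertices, and a given such permutation occurs in the graph with probability $(\lambda/n)^m$. The total weight of the permutations of $m$ points is $M(M+1)\cdots(M+m-1)$. Therefore
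\[
E(1+M)^\Gamma=\sum_{m=0}^n\binom nm\Big(\frac\lambda n\Big)^mM(M+1)\cdots(M+m-1)\le(1-\lambda)^{-M},
\]
by $\binom nm n^{-m}\le1/m!$ and the binomial series.

An optimal kernel satisfies $k(x,y)\le1/Z(x)$, so $M\le\lambda^{-1}n^{1-\lambda}\int Z^{-\lambda}dQ$. Lemma \ref{quant} then gives (\ref{mgf2}).
\end{IEEEproof}

We shall also need the mean under an alternative $P$. Let $f_n(y)=\int k(x,y)\,dP(x)$ be the $\nu$-density of $\Psi_n(P)$, and let $Y$ be the output of the kernel for the input $X\sim P$. As in \cite{HK} we apply Jensen's inequality to all observations but one. For every $\delta>0$ this gives
\begin{equation}\label{mean}
E_PT_n\le E_P\log\Big(f_n(Y)+\frac{k(X,Y)}n\Big)\le D(P\Vert Q)+\delta+E_P\log\Big(1+\frac{k(X,Y)}{n\delta}\Big).
\end{equation}
The second step uses $\log(u+v)\le\log u+\delta/u+\log(1+v/\delta)$ and data processing.

\section{Bahadur efficiency}

\begin{theorem}\label{main}
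Let $\beta_n\to\infty$ and $0<\lambda<1$, and assume that
\begin{equation}\label{cond}
S_{1-\lambda}(\beta_n)=o(n^\lambda).
\end{equation}
Let $P\ll Q$, or more generally let $\Psi_n(P)\to P$ weakly. Then $\liminf b_n\ge\lambda D(P\Vert Q)$ almost surely. If (\ref{cond}) holds for all $0<\lambda<1$, then the rate distortion test is Bahadur efficient against $P$.
\end{theorem}

\begin{IEEEproof}
Fix a large $m$. By (\ref{cond}) there is a $\beta_m$-fine partition with $\sum Q(A_j)^{1-\lambda}<\infty$, so its entropy $H$ is finite. Comparing $\Psi_n$ with this quantizer gives
\[
E_Qd(X,Y)\le H/\beta_n+1/\beta_m .
\]
Hence the mean distortion tends to $0$. For each $\varepsilon>0$ the function $x\mapsto\Psi_n(\delta_x)\{y:\rho(x,y)\ge\varepsilon\}$ therefore tends to $0$ in $Q$-measure, and also in $P$-measure if $P\ll Q$. Thus $\Psi_n(Q)\to Q$ weakly, and $\Psi_n(P)\to P$ weakly whenever $P\ll Q$.

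For a bounded continuous function $g$ the variational formula for divergence gives
\[
T_n\ge\frac1n\sum_{i=1}^n\int g\,d\Psi_n(\delta_{X_i})-\log\int e^g\,d\Psi_n(Q).
\]
By Hoeffding's inequality and the Borel--Cantelli lemma, the right side tends almost surely to $\int g\,dP-\log\int e^g\,dQ$. A suitable sequence of functions $g$ makes this quantity tend to $D(P\Vert Q)$. Hence
\begin{equation}\label{lsc}
\liminf T_n\ge D(P\Vert Q)\quad\text{almost surely.}
\end{equation}
By (\ref{mgf2}), (\ref{cond}) and Markov's inequality, $b_n\ge\lambda T_n-o(1)$. This proves the first claim. The second follows from (\ref{BR}).
\end{IEEEproof}

Condition (\ref{cond}) is easy to check. If $\Omega$ is compact, let $N(r)$ be the least number of sets $\{x:d(x,y)\le r\}$ that cover it. By concavity $S_{1-\lambda}(\beta)\le N(1/\beta)^\lambda$.

For squared error on $\mathbb{R}^p$, let $C_z=z+[0,1)^p$ for $z\in\mathbb{Z}^p$, and define
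\[
s_0(Q)=\inf\Big\{s>0:\sum_zQ(C_z)^s<\infty\Big\}.
\]
If $E_Q|X|^a<\infty$, H\"older's inequality gives $s_0(Q)\le p/(a+p)$. Cutting each $C_z$ into equal cubes of side $1/\lceil\sqrt{p\beta}\rceil$ produces a $\beta$-fine partition, so
\begin{equation}\label{cubes}
S_{1-\lambda}(\beta)\le\lceil\sqrt{p\beta}\rceil^{p\lambda}\sum_zQ(C_z)^{1-\lambda}.
\end{equation}
We have proved the following.

\begin{corollary}\label{cor}
Let $\beta_n\to\infty$. The rate distortion test is Bahadur efficient against every $P\ll Q$, and against every $P$ with $\Psi_n(P)\to P$ weakly, in each of these cases.
\begin{enumerate}
\item $\Omega$ is compact, $d$ is any distortion function, $Q$ is arbitrary, and $N(1/\beta_n)=o(n)$.
\item $\Omega=\mathbb{R}^p$, $d$ is the squared error, $\beta_n^{p/2}=o(n)$, and $s_0(Q)=0$. The last condition holds if all moments of $Q$ are finite.
\end{enumerate}
\end{corollary}

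\begin{example}[Normality and angular data continued]
In both examples $\Psi_n(P)\to P$ for every $P$. The test of normality is efficient against all alternatives if $\alpha_n\to1$ and $n^2(1-\alpha_n^2)\to\infty$. The test of angular data is efficient against all alternatives if $\kappa_n\to\infty$ and $\kappa_n=o(n^2)$.
\end{example}

\section{Heavy tails}

The tail condition in Corollary \ref{cor} cannot be dropped. When $s_0(Q)>0$, a single remote observation is a comparatively likely way for $T_n$ to become large under the null hypothesis.

\begin{theorem}\label{tails}
Let $d$ be the squared error on $\mathbb{R}^p$, and assume $s_0=s_0(Q)<1$. Let $\beta_n\to\infty$ and $\beta_n^{p/2}=o(n)$. Then for every $P$ with $D(P\Vert Q)<\infty$,
\[
\liminf b_n=(1-s_0)\,D(P\Vert Q)\quad\text{almost surely.}
\]
\end{theorem}

\begin{IEEEproof}
By (\ref{cubes}), condition (\ref{cond}) holds for all $\lambda<1-s_0$, so Theorem \ref{main} gives the lower bound. For $s_0=0$ the upper bound is (\ref{BR}). Assume $s_0>0$, and fix $0<\lambda_0<1-s_0<\lambda<1$. By Lemma \ref{quant},
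\begin{equation}\label{l0}
E_Qk(X,Y)^{\lambda_0}\le\int Z^{-\lambda_0}dQ=o(n^{\lambda_0}).
\end{equation}

\emph{The statistic under $P$.} Put $f=dP/dQ$ and $w=\log(1+k/(n\delta))$. By (\ref{l0}), $E_Q(e^{\lambda_0w}-1)\to0$. For $A\ge1$, Young's inequality gives
\[
\lambda_0fw\le1_{\{f>A\}}f\log f+A(e^{\lambda_0w}-1).
\]
Take the mean under $Q$, let $n\to\infty$, and then let $A\to\infty$. This shows $E_Pw\to0$. Since $\delta$ is arbitrary, (\ref{mean}) gives $\limsup E_PT_n\le D(P\Vert Q)$. Together with (\ref{lsc}) and $T_n\ge0$, this implies that $T_n\to D(P\Vert Q)$ in probability.

\emph{Remote points.} The sets
\[
G_u=\{x:Q(B(x,2u))\le e^{-u}\}
\]
decrease with $u$. We claim that $Q(G_u)\ge e^{-\lambda u}$ for arbitrarily large $u$. Let $R(u)$ be the number of cubes with $Q(C_z)>e^{-u}$. The inequalities
\[
R(u)e^{-su}\le\sum_zQ(C_z)^s\le\sum_{j\ge0}R(j+1)e^{-sj}
\]
show that $s_0=\limsup u^{-1}\log R(u)$.

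Suppose that the claim is false, fix $0<\theta<1$, and let $u$ be large. At most $e^{(1-\lambda\theta)u}$ of the cubes counted by $R(u)$ are contained in $G_{\theta u}$. Any other cube contains a point $x$ with $Q(B(x,2\theta u))>e^{-\theta u}$. It therefore lies within distance $2u$ of a cube of probability greater than $e^{-\theta u}/(Cu^p)$, where $C$ depends only on $p$. Hence
\[
R(u)\le e^{(1-\lambda\theta)u}+Cu^p\,R\big(\theta u+\log(Cu^p)\big),
\]
so $s_0\le\max\{1-\lambda\theta,\theta s_0\}$. As $s_0>0$, we get $s_0\le1-\lambda\theta$. Letting $\theta\to1$ contradicts $\lambda>1-s_0$, and the claim is proved.

\emph{One remote observation.} Fix $t>D(P\Vert Q)$ and put $u=nt$. By the claim and monotonicity,
\begin{equation}\label{io}
Q(G_u)\ge e^{-\lambda(n+1)t}\quad\text{for infinitely many }n.
\end{equation}
Let $\pi(x)$ be the probability that $\Psi_n(\delta_x)$ gives to the complement of $B(x,u)$. For $\beta_n\ge1$, formula (\ref{form}) gives
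\[
\pi(x)\le\pi(x)^{\lambda_0}\le e^{-\lambda_0u^2}Z(x)^{-\lambda_0}.
\]
By (\ref{l0}), $\int\pi\,dQ\le e^{-3u}$ for large $n$, and therefore $Q(\pi>e^{-u})\le e^{-2u}$. For $x\in G_u$ we have
\[
\nu(B(x,u))\le Q(B(x,2u))+\int\pi\,dQ\le2e^{-u}.
\]
If also $\pi(x)\le e^{-u}$, then (\ref{dp}) gives $D(\Psi_n(\delta_x)\Vert\nu)\ge u-2$. When $X_1$ is such a point, (\ref{mix}) with $\delta=1/n$ gives $nT_n\ge u-3-\log n$. Thus for the large $n$ in (\ref{io}),
\[
Q^n\Big(T_n\ge t-\frac{3+\log n}n\Big)\ge e^{-\lambda(n+1)t}-e^{-2nt}.
\]
Along a further subsequence $T_n\to D(P\Vert Q)<t$ almost surely under $P$. Hence $\liminf b_n\le\lambda t$. Finally let $t\downarrow D(P\Vert Q)$ and $\lambda\downarrow1-s_0$.
\end{IEEEproof}

\begin{example}[Student distributions]
With $a$ degrees of freedom the density is of order $(1+|x|)^{-a-p}$, so $s_0=p/(a+p)$. For large $u$ the set $G_u$ contains all $x$ with $|x|^{a+p}\ge Cu^pe^u$. Hence (\ref{io}) holds for all large $n$, and under the assumptions of the theorem
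\[
b_n\to\frac a{a+p}\,D(P\Vert Q)\quad\text{in probability.}
\]
For the Cauchy distribution on the line the efficiency is $1/2$.
\end{example}

\section{Limits for large values of $\beta$}

In this section $\Omega$ is a compact metric space whose isometries act transitively, and $Q=U$ is the invariant distribution. We take $d=\rho^2$ and assume that for some $\gamma>0$
\begin{equation}\label{vol}
U(B(x,r))\asymp r^\gamma,\qquad0<r\le1 .
\end{equation}
Here $\asymp$ means that the ratio is bounded away from $0$ and $\infty$. This covers the circle with $\gamma=1$, spheres, and compact connected Lie groups of positive dimension with an invariant Riemannian metric.

By Jensen's inequality $\nu=U$ maximizes $\int\log Z\,dU$, and we use the corresponding optimal kernel. Then $Z=Z_\beta$ is constant, and so is $D(\Psi_\beta(\delta_x)\Vert U)$. With $h=\beta^{-1/2}$ we have, for large $\beta$,
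\begin{equation}\label{Z}
Z_\beta=\int_0^\infty e^{-s}\,U(B(x,h\sqrt s))\,ds\asymp h^\gamma .
\end{equation}
A maximal set of points at mutual distances greater than $h$ has $\asymp h^{-\gamma}$ elements, and the balls of radius $h$ around them cover $\Omega$. The covering condition of Corollary \ref{cor} is thus equivalent to $v_n\to\infty$, where
\[
v_n=nh^\gamma=n\beta_n^{-\gamma/2}.
\]

\begin{theorem}\label{sharp}
In this setting let $\beta_n\to\infty$ and $0<D(P\Vert U)<\infty$.
\begin{enumerate}
\item If $v_n\to\infty$, then $b_n\to D(P\Vert U)$ almost surely.
\item If $v_n\asymp1$, there is $b<D(P\Vert U)$ such that $P^n(b_n\le b)\to1$.
\item If $v_n\to0$, then $b_n\to0$ in probability.
\end{enumerate}
Parts 2 and 3 also hold along subsequences. Hence the rate distortion test is Bahadur efficient against $P$ if and only if $\beta_n^{\gamma/2}=o(n)$.
\end{theorem}

Part 1 follows from Corollary \ref{cor}. In the other two proofs $f=dP/dU$, and $c,C$ denote positive constants that do not depend on $n$, $\varepsilon$ or $\delta$.

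For part 2 we make the sample slightly clustered by a perturbation with random signs, a device known from minimax lower bounds \cite{Ingster,Paninski}. This raises the statistic by an amount of order $\varepsilon$, at a cost in divergence of order $\varepsilon^2$ per observation.

\begin{IEEEproof}[Proof of part 2]
Take the above cover by $N_0\asymp n$ balls of radius $h$, and put $q=1/(2N_0)$. The balls of $P$-probability at least $q$ cover a set of $P$-probability at least $1/2$. Since $P\ll U$, this set has $U$-probability at least $c$, so there are at least $cn$ such balls. By (\ref{vol}), each center has a bounded number of other centers within distance $5h$. We can therefore select $2J\asymp n$ of these balls, $A_1,A_1',\dots,A_J,A_J'$, with centers more than $5h$ apart.

For $0<\varepsilon\le1$ and independent uniform signs $\xi_j$, define the probability distributions
\[
P_\xi=P+\sqrt\varepsilon\sum_{j=1}^J\xi_jw_j,\qquad w_j=q\big(P(\cdot\mid A_j)-P(\cdot\mid A_j')\big).
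\]
For $0<\delta\le1/2$ put $m=\lceil(1-\delta)n\rceil$ and $\Pi=E_\xi P_\xi^m$.

\emph{The cost.} We have $a_j:=\int(dw_j/dP)^2dP\le2q$. With an independent copy $\xi'$ of $\xi$,
\[
D(\Pi\Vert P^m)\le\log\int\Big(\frac{d\Pi}{dP^m}\Big)^2dP^m
=\log E\Big(1+\varepsilon\sum_j\xi_j\xi_j'a_j\Big)^m\le\sum_j\log\cosh(m\varepsilon a_j)\le Cn\varepsilon^2 .
\]
All one-dimensional marginals of $\Pi$ equal $P$, so
\begin{equation}\label{cost}
D(\Pi\times U^{n-m}\Vert U^n)\le mD(P\Vert U)+Cn\varepsilon^2 .
\end{equation}

\emph{The gain.} Let $T'$ be the statistic computed from the first $m$ observations with the kernel $\Psi_n$, and let $F(P')$ be its mean for iid data from $P'$. The empirical distribution of $n$ points is the average of those of its subsets of size $m$, so convexity gives $F(P)\ge E_PT_n$. We use the identity
\[
x\log x=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\frac{dt}{t^2}.
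\]
Both sides vanish at $0$ and $1$ and have second derivative $1/x$. For fixed $x$ the integrand has constant sign, so Fubini's theorem applies below. With $\Lambda_\mu(t,y)=\int e^{-tk(x,y)/m}d\mu(x)$ we get
\begin{align*}
E_\xi F(P_\xi)-F(P)&=\iint\big(E_\xi\Lambda_{P_\xi}^m-\Lambda_P^m\big)\frac{dt}{t^2}\,dU(y)\\
&\ge\varepsilon\binom m2\iint\Lambda_P^{m-2}\sum_j\Lambda_{w_j}^2\,\frac{dt}{t^2}\,dU(y),
\end{align*}
because the odd terms of the binomial expansion have mean zero and the even terms are nonnegative.

Let $y\in A_j$ and $1\le t\le2$. Then $k(x,y)\ge e^{-4}/Z$ for $x\in A_j$, and $k(x,y)\le e^{-9}/Z$ for $x\in A_j'$. As $mZ\asymp1$, this gives $|\Lambda_{w_j}|\ge c/n$. By Jensen's inequality $\Lambda_P^{m-2}\ge\Lambda_P^m\ge e^{-2f_n(y)}$. The set $A=\bigcup A_j$ has $U(A)\ge c$, and Jensen's inequality gives $\int_Ae^{-2f_n}dU\ge U(A)e^{-2/U(A)}$. Hence
\begin{equation}\label{gain}
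E_\Pi T'\ge E_PT_n+c\varepsilon .
\end{equation}

\emph{Concentration.} Since $D(\Psi_n(\delta_x)\Vert U)$ is constant, (\ref{mix}) shows that changing one observation changes $T'$ by at most $H_2(1/m)=O(n^{-1}\log n)$. Changing one sign moves $P_\xi$ by at most $2q$ in total variation, so it changes $F(P_\xi)$ by at most $2qmH_2(1/m)=O(n^{-1}\log n)$. Apply the Efron--Stein inequality, first given $\xi$ and then to $\xi$. It shows that the variance of $T'$ under $\Pi$ is $O(n^{-1}\log^2n)$. The same bound holds for $T_n$ under $P^n$.

\emph{Conclusion.} By (\ref{mix}), $T_n\ge(1-\delta)T'-H_2(\delta)$. By (\ref{mean}) and $k\le Cn$, we have $E_PT_n\le C$. So with $c$ from (\ref{gain}),
\[
T_n\ge E_PT_n+c\varepsilon/4-C\delta-H_2(\delta)
\]
with probability tending to $1$ under $\Pi\times U^{n-m}$. Take $\delta=\varepsilon^{3/2}$, with $\varepsilon$ so small that the right side is at least $t_n:=E_PT_n+c\varepsilon/8$ and that $C\varepsilon^2\le\delta D(P\Vert U)/2$ in (\ref{cost}). Then (\ref{dp}) and (\ref{cost}) give
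\[
-\tfrac1n\log U^n(T_n\ge t_n)\le(1-\delta/2)D(P\Vert U)+o(1).
\]
Since $P^n(T_n\le t_n)\to1$, we can take $b=(1-\delta/3)D(P\Vert U)$.
\end{IEEEproof}

In part 3 the smoothed observations hardly overlap. The little overlap that they have can be produced under the null hypothesis by one small cluster.

\begin{IEEEproof}[Proof of part 3]
Write $k_i=k(X_i,\cdot)$ and $\ell=\log(1/h)$. Up to an additive constant, $nT_n$ equals
\[
W=\sum_i\int k_i\log\frac{\sum_jk_j}{k_i}\,dU,
\]
so $W$ has the same attained level as $T_n$. Adding points to a sample does not decrease $W$.

Suppose that $m$ points lie in a ball $B(o,h)$, and let $\bar k$ be the average of their densities $k_i$. Their value of $W$ is
\[
m\log m-\sum_iD(k_i\Vert\bar k)\ge m\log m-\sum_iD(k_i\Vert k(o,\cdot)).
\]
From $\rho(o,y)^2\le2h^2+2\rho(X_i,y)^2$ and (\ref{Z}),
\[
D(k_i\Vert k(o,\cdot))\le2+\int\beta\rho(X_i,y)^2k_i(y)\,dU(y)\le2+Z_{\beta/2}/Z_\beta\le C_0 .
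\]
Consequently, for $1\le m\le n$,
\begin{equation}\label{cluster}
U^n\big(W\ge m(\log m-C_0)\big)\ge U(B(o,h))^m\ge e^{-Cm\ell}.
\end{equation}
By passing to subsequences it is enough to treat the two cases below. In each of them we fix $\varepsilon>0$ and show that $P^n(b_n\le C\varepsilon)\to1$.

\emph{The case $\ell=O(\log n)$.} For $A\ge1$, Jensen's inequality and $\log(1+x)\le\sqrt x$ give
\begin{align*}
\frac{E_PW}n\le E_P\log\Big(1+\frac{nf_n(Y)}{k(X,Y)}\Big)
&\le\sqrt{nA}\,\frac{Z_{\beta/2}}{\sqrt{Z_\beta}}+\int f_n\log^+\frac{f_n}A\,dU\\
&\le C\sqrt{Av_n}+\int f\log^+\frac fA\,dU .
\end{align*}
The last step uses that $x\log^+(x/A)$ is convex and that the kernel preserves $U$. Letting $n\to\infty$ and then $A\to\infty$ shows that $W/n\to0$ in probability. Now use (\ref{cluster}) with $m=\lceil\varepsilon n/\log n\rceil$. For this choice $m(\log m-C_0)\sim\varepsilon n$ and $m\ell\le C\varepsilon n$.

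\emph{The case $\ell/\log n\to\infty$.} Put $r=\max\{h^{1/2},e^{-\varepsilon n}\}$, which tends to $0$ faster than any power of $n$. Call $X_i$ \emph{heavy} if $f(X_i)>r^{-\gamma/2}$, and let $N_1$ be the number of heavy points. Since $f\log f$ is integrable,
\begin{equation}\label{heavy}
E_PN_1=o\big(n/\log(1/r)\big).
\end{equation}
The probability that some point which is not heavy lies within distance $r$ of another sample point is at most $Cn^2r^{\gamma/2}\to0$. We discard this event.

With $I_i=\{j:\rho(X_i,X_j)\le r\}$ we have
\[
\log\frac{\sum_jk_j}{k_i}\le\log\frac{\sum_{j\in I_i}k_j}{k_i}+\sum_{j\notin I_i}\sqrt{\frac{k_j}{k_i}} .
\]
Integrate with respect to $k_i\,dU$. By Jensen's inequality the first term gives at most $\log|I_i|$, which is at most $\log N_1$ for a heavy point and is $0$ otherwise. For $j\notin I_i$ we have $\rho(X_i,y)^2+\rho(X_j,y)^2\ge r^2/2$, so
\[
\int\sqrt{k_ik_j}\,dU\le e^{-\beta r^2/8}Z_{\beta/4}/Z_\beta\le Ce^{-\beta r^2/8}.
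\]
Since $\beta r^2\ge1/h$ grows faster than any power of $n$, for large $n$ we get
\begin{equation}\label{Wup}
W\le N_1\log N_1+e^{-\beta r^2/9}.
\end{equation}

Consider first those $n$ for which $r=h^{1/2}$. Then $\ell\le2\varepsilon n$. By (\ref{heavy}), $N_1\le m_1:=\lceil\varepsilon n/\ell\rceil$ with probability tending to $1$. Take $m=\lceil e^{C_0+1}\rceil m_1$, which is at most $n$ for large $n$. Then
\[
m(\log m-C_0)\ge m_1\log m_1+1\ge W,\qquad m\ell\le C\varepsilon n,
\]
and (\ref{cluster}) gives $b_n\le C\varepsilon$.

For the remaining $n$ we have $r=e^{-\varepsilon n}$ and $h\le r^2$. By (\ref{heavy}) and (\ref{Wup}), $W\le e^{-\beta r^2/9}$ with probability tending to $1$. Under the null hypothesis the event $\rho(X_1,X_2)\le r^2$ has probability at least $cr^{2\gamma}$. On this event both $k_1$ and $k_2$ are at least $e^{-4\beta r^4}/Z$ on $B(X_1,h)$. Hence for large $n$
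\[
W\ge\int k_1\log\Big(1+\frac{k_2}{k_1}\Big)dU\ge(\log2)\int\min\{k_1,k_2\}\,dU\ge ce^{-4\beta r^4}>e^{-\beta r^2/9}.
\]
Thus $b_n\le2\gamma\varepsilon+o(1)$ with $P$-probability tending to $1$.
\end{IEEEproof}

\begin{example}[Angular data concluded]
Here $v_n=n\sqrt{2/\kappa_n}$. For $\kappa_n\to\infty$ the test is therefore Bahadur efficient if and only if $\kappa_n=o(n^2)$. The sequence $\kappa_n=n^{5/2}$ satisfies the hypothesis of the theorem in \cite{H09}, but its efficiency is zero against every alternative with finite divergence. The argument sketched there compares the smoothed density pointwise with a histogram, and this fails when the kernel is much narrower than the bins.
\end{example}

\section{Discussion}

On a compact space the slope can be chosen without calculating the rate distortion function. It should tend to infinity so slowly that a codebook for distortion $1/\beta_n$ is small compared with the sample. By Theorem \ref{sharp} the order $o(n)$ in this rule cannot be improved. This gives a precise form of the conjecture in \cite{H09}. Theorem \ref{tails} shows that on unbounded spaces the tails of the null hypothesis must also be taken into account.

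The bounds hold for every sample size. On a compact space Lemma \ref{quant} with $\lambda=1$ shows that the constant in Theorem \ref{mgf} is at most $M_0=eN(1/\beta)$. Optimizing over $\lambda$ gives
\[
Q^n(nT_n\ge t)\le e^{-t}\,(et/M_0)^{M_0},\qquad t>M_0,
\]
for all $Q$ and $n$. Conservative critical values are therefore available without simulation.

Some questions remain. We have proved that the bound on $\beta_n$ is necessary only in the homogeneous setting of Theorem \ref{sharp}. In the critical case $v_n\asymp1$ we have shown that efficiency is lost, but we have not found its value. Theorem \ref{tails} says nothing about sources with $s_0(Q)=1$, or about slopes that grow faster than it allows.

\end{document}
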